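# The method of sieves when the sieve grows too fast: recovering a recurrent diffusion from an overfitted drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent scalar diffusion with Lipschitz drift is observed continuously. Its drift on a compact interval is fitted by maximum likelihood over the linear span of the first $m$ functions of a bounded dictionary with dense span. Let $J$ be the time spent in the interval. If $m\to\infty$ and $\log m=O(J)$, then the integrated drift and the law of the fitted diffusion, stopped at the ends of the interval, are strongly consistent for every dictionary. This growth rate is sharp. On any faster schedule there is a dictionary for which the process fitted to Brownian motion acquires a prescribed constant drift along a sequence of times. For trigonometric and algebraic polynomials no upper bound on $m$ is needed.

## 1. INTRODUCTION

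Grenander's method of sieves [7] estimates a function by maximizing a likelihood over a set that grows with the data (see also Geman and Hwang [6]). Geman [5] applied it to the drift of a recurrent diffusion

$$dx_t=g(x_t)\,dt+\sigma\,dW_t . \tag{1.1}$$

He fits $g$ on an interval $I$ by a combination of $m_t$ bounded functions, with a bound on the coefficients. He proves $L^2$ consistency when $m_t=O(J(t)^{1-\delta})$, where

$$J(t)=\int_0^t 1_I(x_s)\,ds . \tag{1.2}$$

Later risk bounds for projection estimators also keep the dimension below the amount of observation (Comte, Genon-Catalot and Rozenholc [3]). This is to be expected, since their variance term is of order $m/J$.

An estimate $\hat g$ is often wanted for the sake of the process it defines, for its exit probabilities, passage times and simulated paths. Suppose the sieve grows so fast that $\hat g$ is mostly noise. Is the diffusion with drift $\hat g$ still close to the one observed?

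I answer this for Geman's sieve with the bound on the coefficients removed, so that dimension is the only restraint. Under his assumptions of a Lipschitz drift and recurrence, and with $m_t\to\infty$:

(1) the fitted diffusion on $I$ is consistent for every dictionary if $\log m_t=O(J(t))$;

(2) no faster schedule of growth has this property;

(3) under a Dini–Lipschitz condition on the dictionary, which both of Geman's examples satisfy, no upper bound on $m_t$ is needed.

Statements (1) and (3) come from one almost sure inequality that holds for all $m$ at once. It compares the sieve estimator with an explicit function of local time. That function is the primitive of the formal solution of the equation of Pokern, Stuart and van Zanten [13] when their penalty is deleted. Local time has long been used as an estimator in its own right (Kutoyants [8], van der Vaart and van Zanten [17]). Linear functionals of a periodic drift have been treated by Nickl and Ray [12], for penalized wavelet estimators. I know of no earlier consistency theorem for an unpenalized sieve on a general dictionary whose dimension exceeds the observation time.

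The difficulty is that the Gram matrix and the score are computed from the same rough local time. The error is therefore an anticipating stochastic integral expanded along the dictionary, as in Ogawa's integral. Such expansions carry a trace term that depends on the basis and can diverge (Majer and Mancino [10], Cangiotti and Mazzucchi [2]). Here that term is bounded by the approximation error of the sieve times $(\log m)/J$, and the bound can be attained. The spurious drift it produces is a relative of McShane's correction for smooth approximations of Brownian motion [11].

## 2. STATEMENT OF MAIN RESULTS

By a change of units take $\sigma=1$ and $I=[0,1]$. The starting point $x_0$ is any constant. Put $G(y)=\int_0^y g$. The assumptions are those of [5].

**A1.** $g$ is Lipschitz on $\mathbb R$.

**A2.** $\int_0^y e^{-2G}\to\pm\infty$ as $y\to\pm\infty$.

Thus $x_t$ is recurrent, possibly null recurrent. Integrals without limits are over $I$, and $\|\cdot\|$ is the norm of $L^2(I)$.

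A *dictionary* is a sequence of real measurable functions $\psi_j$ on $I$, with $|\psi_j|\le1$, whose span is dense in $L^2(I)$. Let $V_m$ be the span of $\psi_1,\dots,\psi_m$. Let $L_t(y)$ be the jointly continuous occupation density, and put $N_t(\alpha)=\int_0^t(\alpha1_I)(x_s)\,dx_s$. The log likelihood used in [5] is

$$N_t(\alpha)-\tfrac12\int\alpha^2L_t .$$

Once $L_t>0$ on $I$, it has a unique maximizer $\hat g_{t,m}$ in $V_m$, determined by

$$\int \hat g_{t,m}\,\alpha\,L_t=N_t(\alpha),\qquad \alpha\in V_m. \tag{2.1}$$

Write $G_{t,m}(y)=\int_0^y\hat g_{t,m}$. The *fitted diffusion* has drift $\hat g_{t,m}$ and unit diffusion coefficient. It starts at a fixed $y_0\in(0,1)$ and is stopped on leaving $I$. The following standard fact (compare Stone [15]) reduces its study to that of $G_{t,m}$.

**Proposition.** *Let $g_i$ and $g_\infty$ be bounded measurable drifts on $I$. Suppose that the primitives of the $g_i$ are uniformly bounded and converge almost everywhere to a primitive of $g_\infty$. Then the corresponding stopped diffusions converge in law.*

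Let $\chi_t(a)=1\{a<x_t\}-1\{a<x_0\}$. For step functions $\alpha$, Tanaka's formula gives

$$N_t(\alpha)=\int\alpha\chi_t+\tfrac12\int\alpha\,dL_t , \tag{2.2}$$

where $dL_t$ is taken in the space variable. Without a sieve, (2.1) would formally have the solution $(\frac12L_t'+\chi_t)/L_t$. This is not a function, but its primitive is:

$$G_{t,\infty}(y)=\frac12\log\frac{L_t(y)}{L_t(0)}+\int_0^y\frac{\chi_t}{L_t}.$$

The quality of the dictionary is measured by

$$d_m=\sup\{\operatorname{dist}(f1_{[a,a']},V_m):\ \|f\|_*\le1,\ 0\le a\le a'\le1\},$$

where the distance is in $L^2(I)$ and

$$\|f\|_*=\|f\|_\infty+\sup_{a\ne a'}\frac{|f(a)-f(a')|}{|a-a'|^{1/3}} .$$

The set being approximated is compact in $L^2(I)$, so $d_m\downarrow0$ for every dictionary. Its members have $L^2$ modulus of continuity $O(h^{1/3})$. By Jackson's theorem [4, Chapter 7], $d_m=O(m^{-1/3})$ for trigonometric and for algebraic polynomials in their usual order.

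**Theorem 1.** *Assume A1 and A2, and fix any dictionary. Almost surely, $\|G_{t,\infty}-G\|_\infty\to0$, and for all sufficiently large $t$ and all $m\ge1$,*

$$\|G_{t,m}-G_{t,\infty}\|_\infty\le C\left(d_m+\frac{\sqrt{d_m}+d_m\log m}{J(t)}\right). \tag{2.3}$$

*The constant $C$ depends only on $\sup_I|g|$.*

The term $d_m\log m/J(t)$ is needed. By a *schedule* I mean a choice $m_t=M(\lfloor J(t)\rfloor)$, where $M(n)$ is a nonrandom, nondecreasing sequence of positive integers tending to infinity.

**Theorem 2.** *Let $g\equiv0$ and $\gamma\neq0$. Suppose that a schedule $M$ and a positive sequence $\epsilon(m)\downarrow0$ satisfy*

$$\limsup_{n\to\infty}\ \frac{\epsilon(M(n))\log M(n)}{n}>0. \tag{2.4}$$

*Then there are a dictionary with $d_m=O(\epsilon(m)+m^{-1/6})$, and nonrandom levels $v_i\to\infty$, with the following property. At the times $t_i=\inf\{t:J(t)\ge v_i\}$, almost surely, $G_{t_i,m_{t_i}}(y)\to\gamma y$ boundedly for almost every $y\in I$. In particular, the fitted diffusions converge along $t_i$ to stopped Brownian motion with drift $\gamma$.*

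The dictionary in Theorem 2 also meets the stronger density condition of [5]: it uniformly approximates every continuous function with equal values at $0$ and $1$.

Call the procedure *consistent* if, almost surely, $G_{t,m_t}\to G$ uniformly and the fitted diffusion converges in law to the true stopped diffusion.

**Corollary.** *Assume A1 and A2, and let $m_t\to\infty$ almost surely. The choice of $m_t$ may depend on the data in any way.*

*(a) If $\log m_t=O(J(t))$ almost surely, the procedure is consistent. A schedule is consistent for all dictionaries and all such drifts if and only if $\log M(n)=O(n)$.*

*(b) If $d_m\log m$ is bounded, the procedure is consistent with no further condition on $m_t$. If $\epsilon(m)\downarrow0$ and $\epsilon(m)\log m$ is unbounded, then some dictionary with $d_m=O(\epsilon(m)+m^{-1/6})$ is inconsistent at $g\equiv0$ on some schedule.*

*(c) If $d_m\log m\to0$, then almost surely, for all large $t$, $G_{t,m}\to G_{t,\infty}$ uniformly as $m\to\infty$. If $d_m=O(m^{-1/3})$ and $m_t/J(t)^{3/2}\to\infty$ almost surely, then $\sqrt{J(t)}\,\|G_{t,m_t}-G_{t,\infty}\|_\infty\to0$ almost surely.*

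Part (c) describes what becomes of maximum likelihood when the sieve is removed. The integrated estimators have a limit, it is the same for all dictionaries with $d_m\log m\to0$, and it is itself consistent.

## 3. PROOF OF THE THEOREMS

Unless otherwise indicated, constants depend only on $\sup_I|g|$. Let $Th(a)=\int_0^ah$. For $f\in L^2(I)$, write $fT$ for the operator $h\mapsto f\cdot Th$. Its Hilbert–Schmidt norm is at most $\|f\|$. If $Q$ is the orthogonal projection on the span of finitely many orthonormal functions $q_j$, put

$$\Theta_Q=\sum_jq_j\,Tq_j,\qquad\text{so that}\qquad\int f\,\Theta_Q=\operatorname{tr}(Q\,fT).$$

I state four lemmas, deduce the theorems from them, and prove them afterwards.

**Lemma 1.** *Let $\rho=e^{2G}/\int e^{2G}$. Then $\|L_t/J(t)-\rho\|_*\to0$ almost surely.*

**Lemma 2.** *(a) If $A$ has rank at most $k$ and norm at most $1$, then $|\operatorname{tr}(A\,fT)|\le2(1+\log k)\|f\|$.*

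*(b) If $\|(1-Q)1_{[0,a]}\|\le\delta$ for all $a\in I$, then $\big|\int_0^yf\,(1-2\Theta_Q)\big|\le C\|f\|_*\sqrt\delta$ for all $y\in I$.*

Let $U_K=\{R:\min R>1/K,\ \|R\|_*<K\}$. By Lemma 1 we can fix $K\ge1$ such that, almost surely, for all large integers $n$,

$$R_t:=\sqrt{L_t/n}\in U_K\quad\text{whenever }n\le J(t)\le n+2. \tag{3.1}$$

For $R\in U_{2K}$ let $Q=Q_R$ be the orthogonal projection on $RV_m$. For any interval $I'\subset I$,

$$\|(1-Q)(f1_{I'})\|\le\|R\|_\infty\operatorname{dist}(f1_{I'}/R,V_m)\le C\|f\|_*\,d_m. \tag{3.2}$$

Given $y\in I$, put $\phi=1_{[0,y]}$ and

$$w=w_R=-R^{-1}(1-Q)(\phi/R),\qquad \mathcal B(R,y)=-2\int w\,\Theta_Q .$$

By (3.2) and Lemma 2(a),

$$\|w\|\le Cd_m,\qquad\|\Theta_Q\|\le2(1+\log m),\qquad|\mathcal B(R,y)|\le Cd_m(1+\log m). \tag{3.3}$$

Write $\Delta_{t,m}=G_{t,m}-G_{t,\infty}$. The main step is to show that $\mathcal B/n$ accounts for this difference.

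**Lemma 3.** *There are constants $C_0,C_1$ with the following property. Given integers $n,m\ge1$ and $p\ge n$, call $(t,y)$ exceptional if $R_t\in U_K$ and*

$$|n\Delta_{t,m}(y)-\mathcal B(R_t,y)|>C_0\big(p\,d_m+\sqrt{d_m}\big).$$

*Then for every $y\in I$,*

$$E\int_0^\infty1\{(t,y)\text{ is exceptional}\}\,dJ(t)\le e^{C_1n-p/2}.$$

**Lemma 4.** *Almost surely the following holds for all large $n$ and all $m$, with $h=(nm)^{-36}$. If $J(s),J(t)\in[n,n+2]$, $|J(s)-J(t)|\le h$ and $|y-y'|\le h$, then*

$$|\Delta_{t,m}(y)-\Delta_{s,m}(y')|\le d_m/n .$$

**Proof of Theorem 1.** The convergence of $G_{t,\infty}$ follows from Lemma 1. For (2.3), take

$$p=2(C_1+1)n+148\log(nm).$$

By Lemma 3 and Markov's inequality, the exceptional set has $dJ\,dy$-measure at least $h^2$ with probability at most $e^{-n}(nm)^{-2}$. This is summable over $n$ and $m$. So almost surely the measure is less than $h^2$ for all large $n$ and all $m$.

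Now let $\lfloor J(t)\rfloor=n$ be large and $y\in I$. The pairs $(s,y')$ with $J(t)\le J(s)\le J(t)+h$ and $|y'-y|\le h$ have measure at least $h^2$. One of them is therefore not exceptional. For this pair, (3.1) and (3.3) give

$$n|\Delta_{s,m}(y')|\le C\big((n+\log m)d_m+\sqrt{d_m}\big).$$

Lemma 4 transfers the bound to $(t,y)$. ∎

**Proof of Theorem 2.** Here constants may also depend on $\gamma$, $\epsilon$ and $M$. Choose $n_i\to\infty$ along which the ratio in (2.4) is bounded away from zero. Set

$$m_i=M(n_i),\qquad k_i=\lfloor\sqrt{m_i}\rfloor,\qquad\eta_i=-\frac{4\sqrt2\,\pi\gamma\,n_i}{\log m_i}.$$

Then $|\eta_i|\le C\epsilon(m_i)$. After passing to a subsequence, $m_1\ge9$, $m_{i+1}\ge4m_i^2$ and $|\eta_{i+1}|\le|\eta_i|/2$.

*The dictionary.* Let $c_j(a)=\sqrt2\cos2\pi ja$ and $s_j(a)=\sqrt2\sin2\pi ja$, and put

$$\kappa_i=1+\sum_{l\ge i}\eta_l\,c_{m_l}.$$

Let $E_i$ be spanned by the following $m_i$ orthogonal functions:

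$$\kappa_i;\qquad c_j,\ s_j\quad(1\le j\le k_i);\qquad f_j=c_j+s_{m_i+j}\quad(k_i<j<m_i-k_i).$$

Since $k_{i+1}\ge2m_i$ and $\kappa_i=\kappa_{i+1}+\eta_ic_{m_i}$, we have $E_i\subset E_{i+1}$.

For $i=1,2,\dots$ in turn, list $\kappa_i$, then $c_1,s_1,\dots,c_{k_i},s_{k_i}$, then the $f_j$. Omit any function that is in the span of its predecessors, and divide the rest by their supremum norms. The resulting sequence has $V_{m_i}=E_i$. Its span contains every $c_j$ and $s_j$, and $\kappa_i\to1$ uniformly. So it is a dictionary, and it satisfies the density condition of [5].

If $m_{i-1}<m\le m_i$, then $V_m$ contains $\kappa_i$ and all $c_j,s_j$ with $j\le\lfloor\sqrt m/2\rfloor$. For $m\le4m_{i-1}$ these $c_j,s_j$ already lie in $E_{i-1}$, and for larger $m$ they have been listed. By Jackson's theorem,

$$d_m\le C\big(|\eta_i|+m^{-1/6}\big)\le C\big(\epsilon(m)+m^{-1/6}\big).$$

In particular,

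$$d_{m_i}\log m_i=O(n_i). \tag{3.4}$$

*The value of $\mathcal B$ at $R=1$.* Take $m=m_i$, and let $P$ be the projection on $E_i$. Then

$$\Theta_P=\sum_{j\le k_i}(c_jTc_j+s_jTs_j)+\frac12\sum_jf_jTf_j+\frac{\kappa_iT\kappa_i}{\|\kappa_i\|^2}.$$

The first sum has degree less than $m$, the second has degree less than $4m$, and the last term is bounded. From $Tc_j=s_j/(2\pi j)$ and $Ts_j=(\sqrt2-c_j)/(2\pi j)$,

$$\int c_m\,f_jTf_j=\frac1{2\sqrt2\,\pi}\Big(\frac1j-\frac1{m+j}\Big).$$

The differences in parentheses sum to $\frac12\log m+O(1)$ over $k_i<j<m-k_i$. Hence

$$\int(\kappa_i-1)\,\Theta_P=\frac{\eta_i\log m}{8\sqrt2\,\pi}+O(|\eta_i|).$$

Also $P1=\kappa_i/\|\kappa_i\|^2$, $\|\kappa_i\|^2=1+O(\eta_i^2)$, and $0\le\int\Theta_P=\frac12\|P1\|^2\le\frac12$.

The function $\phi-y$ has mean zero and Fourier coefficients $O(1/j)$. So $w_1=P\phi-\phi$ differs from $y(P1-1)$ by $O(k_i^{-1/2})$ in $L^2$. By (3.3), this difference contributes $o(1)$ to $\mathcal B$. We conclude that

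$$\mathcal B(1,y)/n_i\to\gamma y. \tag{3.5}$$

*Perturbation.* Let $R\in U_K$ and $\omega=\|R-1\|_*$. The formula $Q=RP(PR^2P)^{-1}PR$, with the inverse taken on $V_m$, gives $\|Q-P\|\le C\omega$. Since $Q-P$ has rank at most $2m$, Lemma 2(a) gives $\|\Theta_Q-\Theta_P\|\le C\omega\log m$.

Write $\phi/R=R\phi+(R^{-1}-R)\phi$. Using $(1-Q)(RP\phi)=0$, (3.2) and $Pw_1=0$, we obtain in $L^2$

$$Rw_R=(1-Q)(Rw_1)+O(\omega d_m)=w_1+O(\omega d_m).$$

Therefore

$$|\mathcal B(R,y)-\mathcal B(1,y)|\le C\omega\,d_m\log m. \tag{3.6}$$

*Conclusion.* Apply Lemma 3 with $n=n_i$, $m=m_i$ and $p=2(C_1+1)n_i$. By Fubini's theorem there is a level $v_i\in[n_i,n_i+1)$ such that the set of $y$ with $(t_i,y)$ exceptional has expected Lebesgue measure at most $e^{-n_i}$. So, almost surely, almost every $y$ is exceptional for only finitely many $i$.

Lemma 1 gives $\|R_{t_i}-1\|_*\to0$ and $G_{t_i,\infty}\to0$. Now (3.4)–(3.6) give $G_{t_i,m_i}(y)\to\gamma y$ for almost every $y$. The convergence is bounded, by (2.3) and (3.4). The Proposition gives the last assertion. ∎

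**Proof of the Corollary.** The positive statements follow from (2.3), $d_m\to0$ and the Proposition.

If $\log M(n)/n$ is unbounded, choose $n_i$ such that $M(n_i)$ increases strictly and $n_i/\log M(n_i)\downarrow0$. Put $\epsilon(m)=n_i/\log M(n_i)$ for $M(n_{i-1})<m\le M(n_i)$, and apply Theorem 2. For the converse in (b), choose $M$ with $\epsilon(M(n))\log M(n)\ge n$ and apply Theorem 2 again. ∎

The deferred proofs use the following form of the Ray–Knight theorems [14, Chapter XI, §2]. Let $\tau=\tau(z,\ell)$ be the time at which $L_t(z)$ passes $\ell>0$, and let $S(y)=\int_0^ye^{-2G}$. Then

$$L_\tau(y)=e^{2G(y)}\Lambda(S(y)).$$

Here $\Lambda$, read outward from $S(z)$ in the two directions, consists of two independent squared Bessel processes. Their dimension $\delta$ is $2$ between $S(z)$ and $S(x_0)$, and $0$ elsewhere. By Itô's formula, $Y(a)=\sqrt{L_\tau(z\pm a)}$ solves, until it reaches zero,

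$$dY=\Big(\pm g(z\pm a)\,Y+\frac{\delta-1}{2Y}\Big)da+dB,\qquad Y(0)=\sqrt\ell. \tag{3.7}$$

All moments of $L_\tau(y)$ are bounded on $I$. If $z=x_0$, its mean is proportional to $\rho(y)$.

**Proof of Lemma 1.** Uniform convergence is known [9], but we need the Hölder norm. Let $\tau_k=\tau(x_0,k)$ and $\tau_0=0$. The pieces of path between these times are independent and identically distributed. By (2.2), for $y<y'$ in $I$,

$$\tfrac12\big(L_t(y')-L_t(y)\big)=\int_0^t1_{(y,y']}(x_s)\,dW_s+\int_y^{y'}(gL_t-\chi_t).$$

The Burkholder–Davis–Gundy inequality gives, for every $q\ge2$,

$$E\sup_{t\le\tau_1}|L_t(y')-L_t(y)|^q=O(|y'-y|^{q/2}).$$

By Kolmogorov's criterion, $\sup_{t\le\tau_1}\|L_t\|_{C^{2/5}(I)}$ is integrable.

The strong law now shows that $L_t/k$, for $\tau_k\le t<\tau_{k+1}$, stays bounded in $C^{2/5}(I)$ as $k\to\infty$. With monotonicity in $t$, it also shows that $L_t/k$ converges at every rational point to a fixed positive multiple of $\rho$. Bounded sets of $C^{2/5}(I)$ are relatively compact for $\|\cdot\|_*$, so the convergence holds in that norm. Divide by $J(t)/k=\int L_t/k$. ∎

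**Proof of Lemma 2.** The facts used here about $fT$ and its symmetric part belong to the theory developed in [1]. The proofs are short.

(a) Cut $I$ into $j$ equal cells. The kernel of $fT$ is $f(a)1\{a'<a\}$. The part with $a,a'$ in different cells has rank at most $j-1$. The rest has squared Hilbert–Schmidt norm at most $\|f\|^2/j$. So the singular values satisfy $\sum_{l\ge j}\mu_l^2\le\|f\|^2/j$. This gives $\mu_{2j-1}\le\|f\|/j$, and hence $\mu_l\le2\|f\|/l$ for all $l$. Finally, $|\operatorname{tr}(A\,fT)|\le\sum_{l\le k}\mu_l$.

(b) Since $2q_jTq_j$ is the derivative of $(Tq_j)^2$,

$$\int_0^a(1-2\Theta_Q)=a-\|Q1_{[0,a]}\|^2=\|(1-Q)1_{[0,a]}\|^2\in[0,\delta^2].$$

Suppose first that $f$ is constant on each of $k$ intervals partitioning $[0,y]$, and zero beyond $y$. Then

$$\Big|\int f(1-2\Theta_Q)\Big|\le k\delta^2\|f\|_\infty .$$

There is a second bound. Let $Q'$ be the projection on the step functions of this partition. The operator $fT+(fT)^*$ has kernel $f(\max(a,a'))$, so multiplying it on either side by $Q'$ leaves it unchanged. Hence $\operatorname{tr}(Q\,fT)=\operatorname{tr}(Q'QQ'\,fT)$, and (a) gives

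$$\Big|\int f(1-2\Theta_Q)\Big|\le C(1+\log k)\|f\|_\infty .$$

The smaller of the two bounds is at most $Ck^{1/4}(1+\log k)\sqrt\delta\,\|f\|_\infty$.

A general $f$ is, on $[0,y]$, a uniformly convergent sum of step functions with $2^j$ equal steps and supremum at most $C2^{-j/3}\|f\|_*$. Since $\sum_j2^{-j/12}(1+j)<\infty$, (b) follows. ∎

**Proof of Lemma 3.** Fix $n,m,p,y$. The plan is to write $n\Delta_{t,m}(y)$ as a functional of $R_t$, to estimate that functional when $R$ is a Brownian motion, and then to change measure.

*Step 1: an identity.* Put

$$u_\infty=\phi/R^2,\qquad u=u_\infty+w=R^{-1}Q(\phi/R).$$

Then $u$ is the element of $V_m$ for which

$$\int uR^2\alpha=\int\phi\,\alpha,\qquad\alpha\in V_m. \tag{3.8}$$

Its coordinates in a basis of $V_m$ are smooth functions of $R$. With $R=R_t$, (2.1) and (3.8) give $nG_{t,m}(y)=N_t(u)$, where $N_t$ is extended to the random function $u$ by linearity.

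For each $j$ fix step functions $\psi_{j,k}$ with $\sum_k\|\psi_{j,k}-\psi_j\|<\infty$. Define

$$\int\psi_j\,d(R^2)=\lim_k\int\psi_{j,k}\,d(R^2)$$

when the limit exists, and as zero otherwise. Extend this linearly to $V_m$, using a basis chosen among the $\psi_j$. The definition gives the ordinary integral for piecewise linear $R$. It gives the Itô integral, almost surely, for Brownian $R$.

At $\tau=\tau(z,\ell)$ we have $E|N_\tau(\alpha)|=O(\|\alpha\|)$, because $EL_\tau$ is bounded on $I$. So (2.2) holds almost surely at this time for all $\alpha\in V_m$. Consequently, on $\{R_\tau\in U_K\}$,

$$n\Delta_{\tau,m}(y)=\int w\chi_\tau+\Phi(R_\tau),\qquad\Phi(R)=n\Big[\frac12\int u\,d(R^2)-\log\frac{R(y)}{R(0)}\Big]. \tag{3.9}$$

The first term is at most $Cd_m$ in absolute value. For piecewise linear $R$,

$$\Phi(R)=n\int v\,R',\qquad v=v(R)=Rw. \tag{3.10}$$

*Step 2: a Gaussian inequality.* Let $\xi$ be a standard Gaussian vector in a Euclidean space. Let $X$ be a Lipschitz vector field with $\|X\|\le H_0$ and $\|DX\|_{HS}\le H_1$ almost everywhere. For $p\ge1$,

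$$P\Big(|\langle X(\xi),\xi\rangle-\operatorname{tr}DX(\xi)|>2H_0\sqrt p+4H_1p\Big)\le2e^{-p}. \tag{3.11}$$

The argument is the usual change of variables (see [16]). If $|\lambda|H_1\le\frac12$, then $\xi\mapsto\xi-\lambda X(\xi)$ is a bi-Lipschitz bijection. Hence

$$E\Big[\det(1-\lambda DX)\exp\big(\lambda\langle X,\xi\rangle-\tfrac12\lambda^2\|X\|^2\big)\Big]=1.$$

The power series of the logarithm gives $\log\det(1-\lambda DX)\ge-\lambda\operatorname{tr}DX-\lambda^2H_1^2$. Thus

$$E\exp\big(\lambda(\langle X,\xi\rangle-\operatorname{tr}DX)\big)\le\exp\big(\lambda^2(\tfrac12H_0^2+H_1^2)\big).$$

Taking $\lambda=\pm(H_0/\sqrt p+2H_1)^{-1}$ proves (3.11).

*Step 3: the derivative of $v$.* Perturb $R$ in the direction $Th$. Differentiating (3.8) gives $R\dot u=-2Q(u\,Th)$. Since $v=Ru-\phi/R$, we get $\dot v=\mathcal D_Rh$, where

$$\mathcal D_R=(u+u_\infty)T-2Q\,uT=(1-2Q)\,wT+2(1-Q)\,u_\infty T. \tag{3.12}$$

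The operator $1-2Q$ is an isometry and $\|wT\|_{HS}\le Cd_m$. By (3.2),

$$\|(1-Q)\,u_\infty T\|_{HS}^2=\int\|(1-Q)(u_\infty1_{[a,1]})\|^2\,da\le Cd_m^2 .$$

Thus, on $U_{2K}$,

$$\|v\|\le Cd_m,\qquad\|\mathcal D_R\|_{HS}\le Cd_m. \tag{3.13}$$

*Step 4: Brownian $R$.* Let $R=r+n^{-1/2}B$, where $r$ is a constant and $B$ is a standard Brownian motion on $I$. Let $R^\nu$ be its linear interpolation on $\nu$ equal cells, and let $\Pi$ project on the step functions of those cells. Then $R^\nu=r+n^{-1/2}T\xi$, with $\xi$ standard Gaussian in the range of $\Pi$.

Define the cutoff

$$\theta(R)=\big(1-2K\operatorname{dist}_*(R,U_K)\big)^+,$$

where the distance is in $\|\cdot\|_*$. It equals $1$ on the open set $U_K$ and vanishes outside $U_{2K}$. Since $\|Th\|_*\le2\|h\|$, the function $\xi\mapsto\theta(R^\nu)$ has Lipschitz constant at most $4K/\sqrt n$. Put

$$X(\xi)=\sqrt n\,\theta(R^\nu)\,\Pi v(R^\nu).$$

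By (3.13), we may take $H_0=C\sqrt n\,d_m$ and $H_1=Cd_m$. Since $p\ge n$, (3.10) and (3.11) give

$$P\Big(R^\nu\in U_K,\ \big|\Phi(R^\nu)-\operatorname{tr}(\Pi\mathcal D_{R^\nu}\Pi)\big|>Cp\,d_m\Big)\le2e^{-p}. \tag{3.14}$$

Let $\nu\to\infty$. Almost surely $\|R^\nu-R\|_*\to0$. I claim that $\int\psi_j\,d((R^\nu)^2)\to\int\psi_j\,d(R^2)$ in probability. This is clear for step functions in place of $\psi_j$. So it suffices to bound the mean absolute value of $\int\alpha\,d((R^\nu)^2)$ by a multiple of $\|\alpha\|$, uniformly in $\nu$.

If the cell $I_k$ has left end $a_k$, and $R$ has increment $D_k$ over it, then

$$\frac12\int\alpha\,d((R^\nu)^2)=\sum_kR(a_k)D_k\,\nu\!\int_{I_k}\!\alpha\ +\ \sum_kD_k^2\,\nu^2\!\int_{I_k}\!(a-a_k)\alpha(a)\,da .$$

The first sum is a martingale sum with second moment $O(\|\alpha\|^2)$. The second has mean absolute value at most $\|\alpha\|/n$. This proves the claim, and so $\Phi(R^\nu)\to\Phi(R)$ in probability on $\{R\in U_K\}$.

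Next, $\Theta_\Pi(a)$ is the fractional part of $\nu a$, which tends weakly to $\frac12$. Also $\Pi\to1$ strongly, and the projections $Q_{R^\nu}$ have rank at most $m$ and converge in norm. The first form of (3.12) therefore gives, on $\{R\in U_K\}$,

$$\operatorname{tr}(\Pi\mathcal D_{R^\nu}\Pi)\to\frac12\int(u+u_\infty)-2\int u\,\Theta_Q=\mathcal B(R,y)+\frac12\int w+\int_0^yR^{-2}(1-2\Theta_Q).$$

The last two terms are $O(\sqrt{d_m})$, by (3.2), (3.3) and Lemma 2(b). For a sufficiently large constant $C_2$, put

$$\mathcal A=\big\{R\in U_K:\ |\Phi(R)-\mathcal B(R,y)|>C_2(p\,d_m+\sqrt{d_m})\big\}.$$

Let $\mathbf P_{z,r}$ be the law of $r+n^{-1/2}(B-B(z))$. Fatou's lemma, applied to (3.14) along a subsequence, gives

$$\mathbf P_{0,r}(\mathcal A)\le2e^{-p}\quad\text{for every }r. \tag{3.15}$$

*Step 5: return to the diffusion.* For nonnegative measurable $F$, the occupation formula gives

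$$\int_0^\infty F_t\,dJ(t)=\int_Idz\int_0^\infty F_{\tau(z,nr^2)}\,2nr\,dr. \tag{3.16}$$

Let $\tau=\tau(z,nr^2)$. For $C_0$ large enough, (3.9) shows that, almost surely, $(\tau,y)$ can be exceptional only if $R_\tau\in\mathcal A$. This requires $r<K$.

While $\sqrt n/K<Y<K\sqrt n$, the drift in (3.7) is bounded by $C\sqrt n$. Truncating it at that level does not change the probability of $\mathcal A$. After truncation, the Girsanov density with respect to $\mathbf P_{z,r}$ has second moment at most $e^{Cn}$. By the Cauchy–Schwarz inequality,

$$P(R_\tau\in\mathcal A)\le e^{Cn}\,\mathbf P_{z,r}(\mathcal A)^{1/2}.$$

The measure $\int_{\mathbb R}\mathbf P_{z,r}\,dr$ does not depend on $z$, by translation invariance of Lebesgue measure. So (3.15) gives $\int_{\mathbb R}\mathbf P_{z,r}(\mathcal A)\,dr\le2Ke^{-p}$. A second use of Cauchy–Schwarz, in $r$, bounds the expectation of (3.16) for the exceptional set by

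$$2nK^{3/2}e^{Cn}(2Ke^{-p})^{1/2}\le e^{C_1n-p/2}.\qquad∎$$

**Proof of Lemma 4.** First note that

$$d_m\ge\frac1{2\sqrt m}. \tag{3.17}$$

Indeed, the normalized indicators of $2m$ equal cells are orthonormal. The squared norms of their projections on $V_m$ sum to at most $m$. So one of them has squared distance at least $\frac12$ from $V_m$.

Let $s\le t$ be as in the lemma, with $n$ so large that (3.1) holds. The function $L_t-L_s$ is nonnegative, has integral at most $h$, and has $\|\cdot\|_*$ norm at most $2K^2n$. If its maximum is $\mu$, it exceeds $\mu/2$ on an interval of length at least $(\mu/Cn)^3$. Hence

$$\|L_t-L_s\|_\infty\le Cnh^{1/4}. \tag{3.18}$$

Let $q_0=1_I$, and let $q_1,q_2,\dots$ be the Gram–Schmidt orthonormalization of the dictionary. There are Brownian motions $\beta_j$ with

$$N_t(q_j)=\int gq_jL_t+\beta_j\Big(\int q_j^2L_t\Big).$$

Let $Z_{j,n}$ be the Hölder seminorm of order $\frac13$ of $\beta_j$ on $[0,K^2n]$. Then $EZ_{j,n}^2=Cn^{1/3}$, so $\sum_{j,n}Z_{j,n}^2/((j+1)n)^2$ is almost surely finite. Thus $Z_{j,n}\le\Gamma(j+1)n$ for a finite random $\Gamma\ge1$. With (3.18), for $0\le j\le m$,

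$$|N_t(q_j)|\le C\Gamma mn^2,\qquad|N_t(q_j)-N_s(q_j)|\le C\Gamma mn^2h^{1/12}.$$

In the basis $q_j$, the matrix of the system (2.1) has eigenvalues at least $n/K^2$. Between times $s$ and $t$ it changes in operator norm by at most $\|L_t-L_s\|_\infty$. Therefore

$$\|\hat g_{t,m}\|\le C\Gamma m^{3/2}n,\qquad\|\hat g_{t,m}-\hat g_{s,m}\|\le C\Gamma m^{3/2}n\,h^{1/12}.$$

The function $\chi_t-\chi_s$ has constant sign, so (2.2) gives

$$\int|\chi_t-\chi_s|\le|N_t(q_0)-N_s(q_0)|+\|L_t-L_s\|_\infty .$$

These bounds, with (3.1) and (3.18), control the increments of both $G_{t,m}$ and $G_{t,\infty}$:

$$|\Delta_{t,m}(y)-\Delta_{s,m}(y')|\le C\Gamma m^{3/2}n\,h^{1/12}=C\Gamma m^{-3/2}n^{-2}.$$

By (3.17), this is at most $d_m/n$ once $n\ge2C\Gamma$. ∎

**Proof of the Proposition.** Let $G_i$ be the primitives, including $i=\infty$. Let $\beta$ be a Brownian motion from $0$, with local time $\Lambda_u$. Put

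$$S_i(y)=\int_{y_0}^ye^{-2G_i},\qquad A_i(u)=\int e^{2G_i(y)}\Lambda_u(S_i(y))\,dy,$$

and let $\zeta_i$ be the exit time of $\beta$ from $S_i(I)$. The $i$-th stopped diffusion has the law of $S_i^{-1}\big(\beta(A_i^{-1}(\cdot)\wedge\zeta_i)\big)$.

By dominated convergence and continuity of local time, $S_i\to S_\infty$ uniformly and $A_i\to A_\infty$ locally uniformly. The $S_i$ are uniformly bi-Lipschitz, $\zeta_i\to\zeta_\infty$ almost surely, and $A_\infty$ is strictly increasing on $[0,\zeta_\infty]$. So these paths converge uniformly, almost surely. ∎
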